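# Identifying binned univariate Gaussian mixtures with $3K-1$ fixed generic cut points and one adaptive cut point

Claude

*Autonomous unpublished manuscript*

**Résumé.** On sait que $4K-2$ points de coupure identifient un mélange de $K$ gaussiennes univariées. Nous montrons que, pour toute grille hors d'une hypersurface algébrique, $3K-1$ points déterminent chaque mélange à un nombre fini de candidats près. Un point de plus, choisi au vu des premières probabilités, identifie le mélange. Le nombre $3K-1$ est optimal, et le total de $3K$ l'est parmi les règles séquentielles déterministes dès que $K\ge39$. Les grilles symétriques exigent $4K-2$ points, même pour la finitude.

**Mots-clés.** Mélanges gaussiens, données regroupées, identifiabilité, grille adaptative.

**Abstract.** It is known that $4K-2$ cut points identify a mixture of $K$ univariate Gaussians from its bin probabilities. We show that, for any grid outside an algebraic hypersurface, $3K-1$ cut points determine every mixture up to finitely many candidates. One more cut point, chosen in view of the first bin probabilities, identifies the mixture. The number $3K-1$ is optimal. For $K\ge39$, the total of $3K$ is optimal among all deterministic sequential rules. Symmetric grids need $4K-2$ points even for finiteness.

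**Keywords.** Gaussian mixtures, binned data, identifiability, adaptive grid.

## 1 Introduction

Binning replaces a sample by its counts in the intervals delimited by $R$ cut points. When this is done to save memory, one wants the smallest $R$ for which the model can still be recovered.

McLachlan & Jones (1988) fitted Gaussian mixtures to such counts. Antonazzo, Biernacki & Keribin (2020, Proposition 3.1) proved that mixtures of $K$ univariate Gaussians are identifiable when $R>4K-3$, using a bound on zeros from Valiant (2012). They later treated diagonal multivariate mixtures through marginal counts (Antonazzo et al., 2023). The univariate model, however, has only $3K-1$ parameters.

Results near the parameter count are known for moments. A generic mixture is determined up to finitely many candidates by $3K-1$ moments (Améndola et al., 2018), and uniquely by $3K+2$ moments (Lindberg et al., 2021). These statements leave out exceptional mixtures. The dimension-lowering argument of Sontag (2002) covers all mixtures, but asks for $6K-1$ fixed cut points. Run sequentially, it gives $3K$ cut points, with a new pass over the data for each of them.

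In this work we reach $3K$ for all mixtures with a single adaptive cut point. The main step is that one fixed grid of $3K-1$ points leaves finitely many candidates, whatever the mixture. No bound or separation is assumed on the parameters. The condition falls on the grid, and an arbitrarily small perturbation of any grid satisfies it.

An example shows why a condition is needed. Take $K=10$ and 37 equispaced points. The mixtures whose means all lie at the centre of the grid have 19 parameters, and by symmetry the bins impose only 18 constraints on them. Whole curves of mixtures are therefore indistinguishable. If we keep 29 of these points and move them slightly, every such curve disappears. A thirtieth point, chosen afterwards, identifies the mixture, whereas the earlier bound asks for 38.

Section 2 gathers three tools. Section 3 applies them to (1) identifiability, (2) estimation in two passes and (3) lower bounds for grid selection.

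## 2 Preliminary work: combinations of Gaussians

### 2.1 Notations

We write $\phi(\cdot;\mu,v)$ for the Gaussian density of mean $\mu$ and variance $v$. The standard density and cdf are $\phi$ and $\Phi$, and $Z$ is a standard Gaussian variable. A grid $G$ has cut points $a_1<\dots<a_R$, which delimit bins $B_0,\dots,B_R$ from left to right. For $\lambda\in\mathbb R^{R+1}$, put
$$u_\lambda(\mu,v)=\sum_{i=0}^R\lambda_i\int_{B_i}\phi(s;\mu,v)\,ds,\qquad u_\lambda(\mu)=u_\lambda(\mu,1).$$
This function is entire in $\mu$ and satisfies $\partial_vu_\lambda=\frac12\partial_\mu^2u_\lambda$. A Gaussian integral gives
$$u_\lambda(\mu,v)=\mathbb E\,u_\lambda\big(\mu+\mathrm i\sqrt{1-v}\,Z\big),\qquad 0<v\le1.\tag{1}$$

### 2.2 Theoretical results

#### 2.2.1 Sign changes

Gaussian convolution does not increase the number of sign changes of a finite signed measure (Karlin, 1968). Neither does a pointwise limit of functions. The first proposition adapts the heat-flow argument of Kalai, Moitra & Valiant (2010).

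**Proposition 2.1** *Let $\phi_k=\phi(\cdot;\mu_k,v_k)$, $k=1,\dots,m$, be distinct, with $v_1\ge\dots\ge v_m$. Let $q_k$ be real polynomials, not all zero, of degrees at most $d_k\in\{0,1,2\}$. If $h=\sum_kq_k\phi_k$ has integral zero on every bin, then*
$$R+1\le d_1+2\,\#\{k\ge2:d_k\le1\}+4\,\#\{k\ge2:d_k=2\}.$$

*Proof.* One term dominates at $+\infty$, so the analytic function $h$ is not zero. It therefore changes sign inside each bin. It remains to bound its number of sign changes by the right-hand side. By passing to a limit, we may assume that the variances are distinct.

Write $q_k\phi_k=P_k(\partial_x)\phi_k$ with $\deg P_k\le d_k$. For $t<v_k$, set
$$h_k^t=\sum_{j\le k}P_j(\partial_x)\phi(\cdot;\mu_j,v_j-t),$$
with $h_0^t=0$. Start from $h_{k-1}^{v_k}$ and erase it on $[\mu_k,\mu_k+d_k\varepsilon]$. Place there $d_k+1$ atoms forming a finite-difference approximation of $P_k(\partial_x)\delta_{\mu_k}$. Convolving with $\phi(\cdot;0,v_k-t)$ and letting $\varepsilon\to0$ gives $h_k^t$.

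The atoms insert at most $d_k+1$ consecutive terms in a sequence of signs. In an empty sequence this creates at most $d_k$ changes. At an end it adds at most $d_k+1$. In the interior it adds an even number not exceeding $d_k+2$. Induction on $k$ gives the bound for $h=h_m^0$. ∎

With $m\le2K$ and all $d_k=0$, we recover the result of Antonazzo et al. (2020): the cdfs of two distinct mixtures of at most $K$ Gaussians agree at no more than $4K-3$ points.

#### 2.2.2 Zeros in the location parameter

Part (a) below is the classical rule of signs of Descartes and Laguerre. Part (b) is a comparison argument of the kind used for Descartes systems (Borwein & Erdélyi, 1995). It will limit the influence of remote cut points.

**Proposition 2.2** *Let $\lambda\ne0$.*

*(a) The function $u_\lambda$ has at most $R$ real zeros, counted with multiplicity. If it has $R$ zeros $\xi_1\le\dots\le\xi_R$, then*
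$$u_\lambda(\mu)=\pm\phi(\mu)J(\mu)\prod_{j=1}^R(\mu-\xi_j),$$
*where $J$ is entire and is the two-sided Laplace transform of a nonnegative function.*

*(b) In that case, let $1\le r\le R$ and suppose that fewer than $r$ cut points exceed $A$. Then*
$$\frac{J'(\mu)}{J(\mu)}\le A+\sum_{j>R-r}\frac1{\xi_j-\mu}\qquad\text{for }\mu<\xi_{R-r+1}.$$

*Proof.* (a) We have $u_\lambda(\mu)/\phi(\mu)=\int e^{s\mu}\psi(s)\,ds$, where $\psi(s)=\lambda_ie^{-s^2/2}$ on $B_i$. The function $\psi$ has at most $R$ sign changes. If its transform vanishes at $\xi$, the quotient by $\mu-\xi$ is the transform of
$$\psi_1(s)=-e^{-\xi s}\int_{-\infty}^se^{\xi t}\psi(t)\,dt.$$
The integral vanishes at both infinities. So $\psi_1$ still decays faster than any exponential, and it is supported in the convex hull of the support of $\psi$. By Rolle's theorem it has fewer sign changes than $\psi$. Iterating proves (a).

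(b) For $R-r\le j\le R$, choose a nonzero function $u_j$ of the same form that uses only $B_0,\dots,B_j$ and vanishes at $\xi_1,\dots,\xi_j$. Take $u_R=\pm u_\lambda$. As in (a), we can choose signs so that $u_j=\phi J_j\prod_{l\le j}(\mu-\xi_l)$ with $J_j>0$.

The ratio $u_j/u_{j-1}=(\mu-\xi_j)J_j/J_{j-1}$ is not constant. It is injective on $\mathbb R$, since otherwise some nonzero $u_j-cu_{j-1}$ would have $j+1$ zeros. Its absolute value thus decreases to the left of $\xi_j$, where we get
$$J_j'/J_j\le J_{j-1}'/J_{j-1}+1/(\xi_j-\mu).$$
Finally, $J_{R-r}$ is the transform of a nonnegative function supported in $(-\infty,A]$, so $J_{R-r}'/J_{R-r}\le A$. ∎

#### 2.2.3 Algebraic independence

The main tool is an inequality of Ax–Schanuel type for $\Phi$. We follow the method of Ax (1971). Our use of the structure equation (2) is inspired by the general theory of Blázquez-Sanz et al. (2021). For another finiteness theorem on Gaussian mixtures related to transcendence, see Améndola & Rodriguez (2026).

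**Proposition 2.3** *Let $S$ be a finite set of real analytic functions on an open ball $U\subset\mathbb R^q$, with Jacobian of rank $q$. Let $w_1,\dots,w_M$ be nonconstant functions that are real polynomials in the elements of $S$, with $w_l\ne\pm w_{l'}$ for $l\ne l'$. Then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C\big(S,\Phi(w_1),\dots,\Phi(w_M)\big)\ge M+q.$$

*Proof.* Let $\mathcal M$ be the fraction field of the complex-valued analytic functions on $U$, and let $d:\mathcal M\to\Omega_{\mathcal M/\mathbb C}$ be the Kähler differential. The transcendence degree of a family is the dimension of the $\mathcal M$-span of its differentials.

Each partial derivative $\partial_j$ defines a contraction $\iota_j$, with $\iota_jdu=\partial_ju$. It also defines $L_j=\iota_jd+d\iota_j$, which satisfies $L_j(u\eta)=(\partial_ju)\eta+uL_j\eta$.

We use one published lemma (Ax, 1971; Rosenlicht, 1976). If $\gamma_\nu\in\mathbb C$ are linearly independent over $\mathbb Q$, and $\sum_\nu\gamma_\nu\,du_\nu/u_\nu+dv=0$ with $u_\nu\in\mathcal M^*$ and $v\in\mathcal M$, then every $du_\nu$ is zero.

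*Step 1: the forms.* Put $E_l=\phi(w_l)$, $Y_l=\Phi(w_l)$ and
$$\omega_l=dE_l/E_l+w_l\,dw_l,\qquad \eta_l=dY_l-E_l\,dw_l-Y_l\,\omega_l.$$
Direct computation gives
$$\iota_j\omega_l=\iota_j\eta_l=0,\qquad d\omega_l=0,\qquad d\eta_l=\omega_l\wedge\eta_l.\tag{2}$$
Let $W$ be the $\mathbb C$-span of the $\omega_l$, and $H$ the $\mathbb C$-span of the $\omega_l$ and $\eta_l$. By (2), every $L_j$ kills $H$.

A $\mathbb C$-basis of $H$ is therefore independent over $\mathcal M$. Indeed, applying the $L_j$ to a shortest relation with one coefficient equal to 1 shows that all its coefficients are constant. In particular, wedge products may be computed in $\bigwedge^2_{\mathbb C}H$.

*Step 2: $\operatorname{trdeg}\mathbb C(E_1,\dots,E_M)\le\dim W$.* Suppose $\sum c_l\omega_l=0$ with $c_l\in\mathbb C$. Write $c_l=\sum_\nu n_{l\nu}\gamma_\nu$, with integers $n_{l\nu}$ and rationally independent $\gamma_\nu$. The quoted lemma, applied to $u_\nu=\prod_lE_l^{n_{l\nu}}$, gives $\sum c_l\,dE_l/E_l=0$. Hence the $dE_l/E_l$ span a space of dimension at most $\dim W$.

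*Step 3: $\dim H=\dim W+M$.* Suppose that $\sum c_l\eta_l\in W$ for some nonzero $c\in\mathbb C^M$, and choose $c$ with minimal support $I$. Applying $d$ gives
$$\sum_lc_l\,\omega_l\wedge\eta_l=0.\tag{3}$$
Contracting (3) with a linear form $\chi$ on $H$ gives $\sum c_l\chi(\omega_l)\eta_l\in W$. By minimality, $\chi(\omega_l)$ is constant on $I$. Since $\chi$ is arbitrary, all $\omega_l$ with $l\in I$ equal one form $\omega$.

Fix $l_0\in I$ and write $w=w_{l_0}$, $E=E_{l_0}$. A nonconstant real analytic function $v$ is algebraically independent of $e^{-v}$. Taking $v=w^2/2$ shows that $\omega\ne0$. Taking $v=(w_l^2-w^2)/2$ shows that, for $l\in I$,
$$w_l^2=w^2+\gamma_l,\qquad E_l=\kappa_lE,$$
with constants $\gamma_l,\kappa_l$. By hypothesis, $\gamma_l\ne0$ when $l\ne l_0$.

Equation (3) now yields $\sum c_l\eta_l=b\,\omega$ with $b\in\mathbb C$. In terms of $u=(b+\sum c_lY_l)/E$, this reads
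$$du=\Big(wu+\sum_{l\in I}c_l\kappa_l\frac w{w_l}\Big)dw.$$
So $u$ and the $w_l$, $l\in I$, lie in a finite extension of $\mathbb C(w)$. The normalized trace to $\mathbb C(w)$ commutes with $d/dw$. It kills $w/w_l$ for $l\ne l_0$, because $w^2+\gamma_l$ is not a square in $\mathbb C(w)$. The trace $r$ of $u$ is thus a rational function satisfying
$$r'-wr=c_{l_0}\ne0.$$
Comparing pole orders shows that $r$ has no finite pole. Comparing degrees excludes polynomials. This contradiction proves the claim.

*Step 4.* Let $V$ be the $\mathcal M$-span of $dS$, the $dY_l$ and the $dE_l$. The map $(\iota_1,\dots,\iota_q):V\to\mathcal M^q$ is onto and kills $H\subset V$. Steps 1 to 3 give
$$q+\dim W+M\le\dim V\le\operatorname{trdeg}\mathbb C(S,Y_1,\dots,Y_M)+\dim W.\qquad∎$$

## 3 Main work: univariate Gaussian mixtures

### 3.1 Notations

Fix $K\ge2$. Let $\mathcal F_K$ be the set of densities of mixtures of at most $K$ Gaussians. With $\alpha_k=1/\sigma_k$ and $\beta_k=-\mu_k/\sigma_k$, the cdf of $f\in\mathcal F_K$ is
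$$F_f(x)=\sum_{k=1}^m\pi_k\Phi(\alpha_kx+\beta_k),\qquad m\le K.$$
The weights are positive and sum to 1, and the pairs $(\alpha_k,\beta_k)$ are distinct. These parameters are unique up to relabelling. They range over a manifold $\Theta_m$ of dimension $3m-1$.

Knowing the bin probabilities amounts to knowing $F_f(a_1),\dots,F_f(a_R)$. A *fibre* of $G$ is the set of all $f\in\mathcal F_K$ sharing given bin probabilities. Its *dimension* is the largest dimension of an analytic submanifold of some $\Theta_m$ whose mixtures lie in the fibre.

For $a\in\mathbb R^R$, consider the linear forms $Z^a_{ik}(x,y)=a_ix_k+y_k$ on $\mathbb R^K\times\mathbb R^K$. We call $G$ **generic** if every subfamily of the forms $Z^a_{ik}\pm Z^a_{jl}$ has, at the cut points of $G$, the largest rank that it takes over $a\in\mathbb R^R$.

This condition involves only $K$ and the grid. It holds outside the zero set of a nonzero integer polynomial, namely the product of the minors that do not vanish identically. Generic grids therefore form a dense open set of full measure, which contains rational grids near any given grid. A subgrid of a generic grid is generic.

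### 3.2 Theoretical results

#### 3.2.1 Identifiability

We begin with a bound valid for all grids.

**Proposition 3.1** *For any grid, and at any point of $\Theta_m$, the differential of $(F_f(a_i))_{i\le R}$ has a kernel of dimension at most*
$$\max\{3m-1-R,\ 2m-1-\lfloor R/2\rfloor,\ 0\}.$$
*For $R\le2m$, this dimension equals $3m-1-R$.*

*Proof.* Suppose first that $R\ge2m$ and that the kernel has dimension $e\ge1$. Order the components by decreasing variance and put $e'=\min(e,m)$. Some nonzero vector of the kernel has $\dot\alpha_k=0$ for $e'-1$ indices $k\ge2$.

The derivative of the density along this vector is $\sum q_k\phi_k$, with the $q_k$ not all zero. Here $\deg q_k\le2$, and $\deg q_k\le1$ when $\dot\alpha_k=0$. Proposition 2.1 gives $R+1\le4m-2e'$. Hence $e'<m$, and so $e=e'\le2m-1-\lfloor R/2\rfloor$.

For $R=2m$, this bound shows that the differential has rank $R$. Its rank is then also $R$ for smaller grids, since they can be completed to $2m$ points. ∎

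Our main result is that, for a generic grid, no fibre is larger than the parameter count predicts.

**Proposition 3.2** *If $G$ is generic, every fibre has dimension at most $\max\{3K-1-R,0\}$. Moreover, there is an integer $N_K$, depending only on $K$, such that every fibre of a generic grid with $R\ge3K-1$ contains at most $N_K$ mixtures.*

*Proof.* Let $(\pi,\alpha,\beta):U\to\Theta_m$ be an analytic immersion of a ball of dimension $q\ge1$ into a fibre. We show that $q\le3m-1-R$. By Proposition 3.1, we may assume $R>2m$ and $m\ge2$.

Put $z_{ik}=\alpha_ka_i+\beta_k$. Call the entry $(i,k)$ *moving* if $z_{ik}$ is nonconstant on $U$, and call component $k$ *moving* if $(\alpha_k,\beta_k)$ is nonconstant. A moving component has at most one constant entry. Some component moves: otherwise only the weights would vary, and Proposition 2.1 would give $R+1\le2m-2$.

*Step 1: a first bound.* Group the moving entries according to the relation $z_{ik}=\pm z_{i'k'}$ on $U$. Choose representatives $w_1,\dots,w_M$, and write $z_{ik}=\varepsilon_{ik}w_l$ in class $l$, with $\varepsilon_{ik}=\pm1$. Define the $R\times M$ matrix
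$$C_{il}=\sum_{k:\,(i,k)\text{ in class }l}\varepsilon_{ik}\pi_k.$$
Let $\rho$ be its largest rank on $U$, attained at $t_0$. This is also its rank over $\mathbb C(\pi)$.

Since $\Phi(-w)=1-\Phi(w)$, the equations of the fibre give $\sum_lC_{il}\Phi(w_l)\in\mathbb C(\pi)$ for every $i$. The $\Phi(w_l)$ therefore have transcendence degree at most $M-\rho$ over $\mathbb C(\pi,\alpha,\beta)$.

Let $\mathcal L$ be the space of linear forms $\ell$ on $\mathbb R^{2m}$ such that $\ell(\alpha,\beta)$ is constant on $U$. Then $\operatorname{trdeg}\mathbb C(\pi,\alpha,\beta)\le3m-1-\dim\mathcal L$. Proposition 2.3 yields
$$q\le3m-1-\dim\mathcal L-\rho.\tag{4}$$
Let $\Lambda\subset\mathbb R^R$ be the left kernel of $C(t_0)$, which has dimension $R-\rho$. By (4), it suffices to prove that $\dim\Lambda\le\dim\mathcal L$.

*Step 2: moving the grid.* For $a'\in\mathbb R^R$, let $\mathcal E(a')\subset\mathbb R^{2m}$ be the subspace on which the forms $\varepsilon_{ik}Z^{a'}_{ik}$ agree within each class. Then $(\alpha,\beta)(t)\in\mathcal E(a)$ for all $t\in U$. For $\lambda\in\Lambda$, set
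$$\ell_\lambda^{a'}=\sum_{(i,k)\text{ moving}}\lambda_i\,\pi_k(t_0)\,Z^{a'}_{ik}.$$
Summing class by class shows that $\ell^{a'}_\lambda$ vanishes on $\mathcal E(a')$. In particular, $\ell_\lambda^a\in\mathcal L$.

As $G$ is generic, $\dim\mathcal E(a')$ is constant near $a$. So there is a smooth map $a'\mapsto\zeta(a')\in\mathcal E(a')$ with $\zeta(a)=(\alpha,\beta)(t_0)$. Differentiate $\ell^{a'}_\lambda(\zeta(a'))=0$ with respect to $a'_i$, at $a'=a$:
$$\ell^a_\lambda(\partial_i\zeta)+\lambda_i\sum_{k:\,(i,k)\text{ moving}}\pi_k(t_0)\alpha_k(t_0)=0.$$
Every term of the sum is positive. Hence $\ell^a_\lambda=0$ forces $\lambda_i=0$ in each row that has a moving entry. If all rows have one, the map $\lambda\mapsto\ell_\lambda^a$ embeds $\Lambda$ in $\mathcal L$, as required.

*Step 3: a constant row.* Suppose that row $i_0$ has no moving entry. The moving entries are then exactly the $(i,k)$ with $i\ne i_0$ and $k$ moving. The map $\lambda\mapsto\ell^a_\lambda$ is injective on $\Lambda'=\{\lambda\in\Lambda:\lambda_{i_0}=0\}$. Its image lies in the span of
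$$P=\sum_{k\text{ moving}}\pi_k(t_0)x_k,\qquad Q=\sum_{k\text{ moving}}\pi_k(t_0)y_k.$$
Each $\ell_\lambda^a$ vanishes at $(\alpha,\beta)(t_0)$, whereas $P$ does not. So $\dim\Lambda'\le1$ and $\dim\Lambda\le2$. On the other hand, $\mathcal L$ contains the $m\ge2$ independent forms $Z^a_{i_0k}$. This proves the dimension bound.

*Step 4: finiteness.* By passing to a subgrid, take $R=3K-1$. In each $\Theta_m$, a fibre is a real analytic set, hence a locally finite union of analytic submanifolds. These have dimension zero, so the fibre is discrete in $\Theta_m$.

The functions $\phi,\Phi$ form a Pfaffian chain on $\mathbb R$, so the real field expanded by them is o-minimal (Wilkie, 1999). In an o-minimal structure, the members of a definable family have a bounded number of connected components (van den Dries, 1998). Applying this to the fibres, indexed by the grid and the bin probabilities, gives $N_K$. ∎

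A single further cut point now removes the ambiguity.

**Proposition 3.3** *Let $G$ be generic with $R=3K-1$. For every fibre, all but at most $(K-2)\binom{N_K}2$ points $x\notin G$ make $f\mapsto F_f(x)$ injective on that fibre. Thus every $f\in\mathcal F_K$ is identified by $G$ and one more cut point, which depends only on the bin probabilities on $G$.*

*Proof.* The cdfs of two distinct members of the fibre agree at no more than $4K-3$ points. Of these, $3K-1$ belong to $G$, which leaves at most $K-2$ for each pair. ∎

The total of $3K$ is below $4K-2$ for every $K\ge3$.

#### 3.2.2 Estimates properties

The last cut point can be chosen from observed counts.

**Proposition 3.4** *Let $G$ be generic with $R=3K-1$, and let $\mathcal K\subset\mathcal F_K$ be compact in $L^1$. From an i.i.d. sample of size $n$, one can build an estimate $\hat f_n$ such that*
$$\sup_{f\in\mathcal K}\mathbb E_f\|\hat f_n-f\|_1\to0,$$
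*using only the counts on $G$ and one more count obtained in a second pass.*

For instance, $\mathcal K$ may consist of all mixtures with means and positive variances in given compact intervals, and arbitrary weights.

*Proof.* Fix a set $\mathcal A$ of $(K-2)\binom{N_K}2+1$ points outside $G$. For $b\in[0,1]^R$, let $\mathcal K(b,\varepsilon)$ be the set of $g\in\mathcal K$ with $\max_i|F_g(a_i)-b_i|\le\varepsilon$. With $\sup\emptyset=0$, put
$$\delta(b,\varepsilon,x)=\sup\big\{\|g-g'\|_1:\ g,g'\in\mathcal K(b,\varepsilon),\ |F_g(x)-F_{g'}(x)|\le2\varepsilon\big\}.$$
Then $\delta(\varepsilon)=\sup_b\min_{x\in\mathcal A}\delta(b,\varepsilon,x)$ tends to 0 with $\varepsilon$. Otherwise compactness would give one fibre on which no point of $\mathcal A$ is injective, contrary to Proposition 3.3.

Take $\varepsilon=n^{-1/4}$. The first pass gives the values $\hat b$ of the empirical cdf on $G$. Choose $\hat x\in\mathcal A$ minimizing $\delta(\hat b,\varepsilon,\cdot)$, and count the observations below $\hat x$. Return a member of $\mathcal K$ that fits all $3K$ empirical values within $\varepsilon$, or any member if none does.

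With probability at least $1-2e^{-2\sqrt n}$, the empirical cdf is uniformly within $\varepsilon$ of $F_f$ (Massart, 1990). In that event $f$ itself fits, and the error is at most $\delta(\varepsilon)$. The risk is therefore at most $\delta(n^{-1/4})+4e^{-2\sqrt n}$. ∎

#### 3.2.3 Grid selection

We now ask whether other grids can do better. A *sequential rule* chooses each cut point as an arbitrary deterministic function of the exact values of $F_f$ at the earlier ones. A fixed grid is a special case.

**Proposition 3.5** *(a) For any sequential rule with $R\le3K-2$ cut points, the answers are constant on some submanifold of $\Theta_K$ of dimension $3K-1-R\ge1$.*

*(b) A grid with $R\le4K-3$ points, symmetric about some centre, has a fibre of dimension at least $2K-1-\lfloor R/2\rfloor\ge1$.*

*Proof.* An analytic function on a connected manifold is either constant, or constant on a hypersurface through a regular point. Applying this to the successive answers proves (a).

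For (b), start from the mixtures whose means all equal the centre $c$. They form a manifold of dimension $2K-1$. They satisfy $F_f(2c-x)=1-F_f(x)$, so only $\lfloor R/2\rfloor$ values need to be fixed. ∎

So the threshold $3K-1$ in Proposition 3.2 is optimal. Together with Propositions 3.1 and 3.2, this also shows that generic grids minimize the largest fibre dimension for a given $R$, and that symmetric grids maximize it.

For large $K$, the extra cut point is necessary too, however many passes are allowed.

**Proposition 3.6** *For $K\ge39$, no sequential rule with fewer than $3K$ cut points identifies every $f\in\mathcal F_K$.*

*Proof.* We may assume that the rule always uses exactly $3K-1$ distinct points. Put $R=3K-2$. We construct three arcs of mixtures that meet only at a common endpoint and share their first $R$ answers. The last cut point is then the same for all of them. No continuous real function is injective on three such arcs, so the rule fails.

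*Step 1: the common endpoint.* Let $f_0$ be the equally weighted mixture of $N(k,1)$, $k=1,\dots,K-4$. Choose three consecutive means $c_1<c_2<c_3$, leaving at least $\lfloor(K-7)/2\rfloor$ *outer* means on each side. Run the rule on $f_0$ for $2K-9$ steps, and let $[-A,A]$ contain the resulting cut points.

On this grid, the Jacobian of the $2K-8$ bin masses with respect to the means and unnormalized weights is invertible at $f_0$. Indeed, a nonzero left null vector would give a function $u_\lambda$ with $K-4$ double zeros, contrary to Proposition 2.2(a).

Split each of the three central components into two halves with means $c_g\pm\varepsilon$ and variance $1-\varepsilon^2$. By the implicit function theorem, small corrections of the $K-4$ original weights and means restore the first $2K-9$ answers. We obtain a mixture $f_\varepsilon$ with $K-1$ components. Its outer variances equal 1, and its six inner means are $c_g^\varepsilon\pm\varepsilon$, with $c_g^\varepsilon\to c_g$.

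Run the rule on $f_\varepsilon$ for $R$ steps, and use this grid from now on. It depends on $\varepsilon$, but at most $K+7$ of its points lie outside $[-A,A]$.

*Step 2: bounds uniform in $\varepsilon$.* Let $\mathcal U_\varepsilon$ be the space of functions $u_\lambda$ with triple zeros at the $K-7$ outer means. By Proposition 2.2(a), any $R+1$ or fewer Hermite conditions are independent. Hence $\dim\mathcal U_\varepsilon=20$.

Put $I=(c_1-\frac12,c_3+\frac12)$. For a fixed multiset $Y$ of 19 points of $I$, let $u_Y\in\mathcal U_\varepsilon$ be nonzero and vanish on $Y$. It has $R$ zeros, so we can normalize it as
$$u_Y=\phi\,J\prod_j(\mu-\xi_j),\qquad J(c_2)=1.$$
Take $r=K+8$. Since $K\ge39$, we have $3\lfloor(K-7)/2\rfloor\ge r$. For small $\varepsilon$, at least $r$ zeros thus lie on each side of $I$, at distance at least $1/4$. Proposition 2.2(b) and its mirror image give
$$|J'/J|\le A+4r\quad\text{on }I.$$
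So $J$ is bounded above and away from zero on $I$, uniformly in $\varepsilon$. As $|J(\mu)|\le J(\operatorname{Re}\mu)$, there is a constant $C_0$ independent of $\varepsilon$ such that
$$|u_Y(\mu)|\le C_0\,e^{(\operatorname{Im}\mu)^2}\qquad\text{for }\operatorname{Re}\mu\in I.\tag{5}$$
By Montel's theorem, $u_Y$ converges locally uniformly on this strip along a subsequence $\varepsilon\to0$. The zeros of the limit in $I$ are exactly $Y$, with multiplicities. By (1) and (5), $u_Y(\cdot,1-\varepsilon^2)$ has the same limit. We use finitely many multisets $Y$ and pass to a common subsequence.

*Step 3: a basis.* Fix $h\in\{1,2,3\}$ and write $c=c_h^\varepsilon$. List 20 nodes $y_1,\dots,y_{20}$: six copies of each $c_g$ with $g\ne h$, then eight copies of $c_h$. Let $Y_j$ consist of $y_1,\dots,y_{j-1}$ and $20-j$ copies of $c_1+\frac12$. The successive Taylor coefficients at these nodes of the limits of the $u_{Y_j}$ form an invertible triangular matrix.

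Now replace the first six copies of each $c_g$ by $c_g^\varepsilon-\varepsilon$ and $c_g^\varepsilon+\varepsilon$, three times each. Replace the last two copies of $c_h$ by $c$. Within each group, take the successive divided differences of $u(\cdot,1-\varepsilon^2)$. The matrix of these 20 functionals on the $u_{Y_j}$ converges to the triangular matrix above. For small $\varepsilon$, they therefore have a dual basis in $\mathcal U_\varepsilon$, which satisfies (5) with a larger constant.

Let $u_1,u_2$ be dual to the last two functionals. They span the space of $u\in\mathcal U_\varepsilon$ for which $u(\cdot,1-\varepsilon^2)$ has triple zeros at the six inner means. Moreover,
$$u_j(\mu,1-\varepsilon^2)=\big((\mu-c)^2-\varepsilon^2\big)^3(\mu-c)^{j-1}g_j(\mu),\qquad g_j(c)=1.\tag{6}$$
By the maximum principle, the analytic functions $g_j$ are uniformly bounded near $c$.

*Step 4: a common zero.* Set $\mu=c+\varepsilon y$ and $v=1-\varepsilon^2+\varepsilon^2\tau$, with $y$ complex and bounded, and $0\le\tau\le1$. In (1), replace $u_j$ by its Taylor polynomial of degree 7 at $c$. By (5), the error is $O(\varepsilon^8)$. The main term is a polynomial solution of $\partial_\tau=\frac12\partial_y^2$, of degree at most 7 in $y$, and it is determined by its value at $\tau=0$. Hence (6) and Gaussian integration by parts give
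$$(\varepsilon^{-6}u_1,\ \varepsilon^{-7}u_2)\longrightarrow(T,\ yT+\tau\,\partial_yT),\qquad T(y,\tau)=\mathbb E\big((y+\sqrt\tau Z)^2-1\big)^3.$$
The first derivatives converge as well, by Cauchy's formula and the heat equation.

The function $T$ is even in $y$, and $T(0,\tau)=15\tau^3-9\tau^2+3\tau-1$. This cubic has a positive derivative and a root $\tau_*\in(0,1)$. The limit map thus vanishes at $(0,\tau_*)$, with Jacobian determinant $-2\tau_*(\partial_\tau T)^2\ne0$.

For small $\varepsilon$, the pair $(u_1,u_2)$ therefore has a nondegenerate zero $p_h=(\mu,v)$ near $(c_h,1)$. It differs from every component of $f_\varepsilon$. Fix one $\varepsilon$ for which this holds for $h=1,2,3$.

*Step 5: the arcs.* Let $\Psi(\vartheta)\in\mathbb R^{3K-1}$ be the vector of bin masses of an unnormalized mixture with $K-1$ components, where $\vartheta\in\mathbb R^{3K-3}$. Let $\vartheta_0$ represent $f_\varepsilon$, and let $\psi(p)$ be the vector of bin masses of one Gaussian.

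A vector $\lambda$ is orthogonal to the range of $D\Psi(\vartheta_0)$ exactly when $u_\lambda$, $\partial_\mu u_\lambda$ and $\partial_vu_\lambda=\frac12\partial^2_\mu u_\lambda$ vanish at every component. By Step 3, this means $u_\lambda\in\operatorname{span}(u_1,u_2)$. So $D\Psi(\vartheta_0)$ is injective. By Step 4, its range contains $\psi(p_h)$, and the square matrix $[D\Psi(\vartheta_0),\,D\psi(p_h)]$ is invertible.

The equation
$$\frac{\Psi(\vartheta_0+\delta\zeta)-\Psi(\vartheta_0)}{\delta}+\psi(p)=0$$
extends analytically to $\delta=0$, where it has a solution with $p=p_h$. The implicit function theorem gives solutions $(\zeta(\delta),p(\delta))$ for small $\delta\ge0$.

Add to the mixture $\vartheta_0+\delta\zeta(\delta)$ the component $p(\delta)$ with weight $\delta$. The result has the same bin masses as $f_\varepsilon$, so it belongs to $\mathcal F_K$. For small $\delta>0$, its lightest component has weight $\delta$ and lies near $p_h$. Distinct pairs $(h,\delta)$ thus give distinct mixtures. These are the three required arcs. ∎

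#### 3.2.4 Remaining questions as future work

The least number of sequentially chosen cut points that identify every mixture is $3K$ for $K\ge39$, and all but one of them can be fixed in advance. For $2\le K\le38$, we have only shown that it is $3K-1$ or $3K$. Our argument gives no useful value for $N_K$, no rate in Proposition 3.4, and no efficient algorithm for choosing the last cut point.
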